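# Low-Degree Reconstruction of Uniform Spherical Data from Random Kernel Density Queries Has a Staircase Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai et al. (2025) showed that about $Nd$ random queries determine the $N$ training points of a kernel model in dimension $d$, and left open how hard those points are to find. We study this question for kernel density estimators with a fixed RBF, Laplace or deep neural tangent kernel. The data and queries are uniform on the sphere, and the answers are exact. Let $N=d^\beta$, where $\beta>1$ and $2\beta$ is not an integer. We prove that the query threshold for low-degree polynomial attacks is $Nd^{\lceil 2\beta\rceil/2}$, up to arbitrarily small powers of $d$.

Below the threshold, for some $\delta>0$, polynomials of degree $d^\delta$ in the answers have vanishing correlation with every attribute of a target point, even given a hint of $d^\delta$ nats. Above it, a constant-degree polynomial recovers the target from a suitable hint of that size. Also above it, a polynomial-time attack with no hint outputs a list that approximates almost all training points.

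## 1 Introduction

Hiding the parameters of a kernel model does not hide its training data. Barzilai et al. (2025) query a model at random points and fit a second kernel expansion to the answers. They prove that, with $N$ candidates and more than $N(d+2)$ queries, every global minimizer of their loss almost surely contains the training set. They leave open the difficulty of approaching such a minimizer, and they propose using more queries to attack larger models. These two directions meet in one question: *How many random queries does a computationally limited attacker need when the training set is much larger than the dimension?*

We determine the answer, up to arbitrarily small powers of $d$, for low-degree polynomial attacks on kernel density estimators with uniform spherical data. Let $p\ge3$ be the integer with $d^{(p-1)/2}\ll N\ll d^{p/2}$, where $\ll$ hides a small power of $d$. For a fixed dot-product kernel that is smooth near zero and has a nonzero $p$-th derivative there, our contributions are as follows.

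1. **A lower bound.** With $m\ll Nd^{p/2}$ uniform queries, low-degree polynomials of the answers learn essentially nothing about a target point. This holds for exact answers, and even if a short hint singles out the target.
2. **A matching attack.** With $m\gg Nd^{p/2}$ uniform queries, a constant-degree polynomial recovers the target from a suitable short hint.
3. **An attack without hints.** With the same number of queries, a polynomial-time algorithm outputs a list that approximates all but $o(N)$ training points.

Within this class of attacks, the $O(Nd)$ guarantee therefore cannot be made algorithmic. It falls short by a factor of about $d^{p/2-1}$, which jumps by $\sqrt d$ each time $N$ passes a power of $\sqrt d$.

## 2 Related Works

**Data Reconstruction.** The attacks of Haim et al. (2022) and Loo et al. (2023) use model parameters, as do the recent guarantees of Shen et al. (2026) and Tansley et al. (2026). Barzilai et al. (2025) use only queries. Sontag (2002) and Alberti et al. (2026) give related identifiability results for general analytic families. Identifiability alone places no limit on computation.

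**Low-Degree Polynomials.** We use the estimation framework of Schramm and Wein (2022). The closest earlier result is due to Wein (2023). For a fully observed order-$p$ tensor with hypercube components, one slightly larger than the rest, he locates the low-degree threshold at rank $d^{p/2}$. We borrow his strategy of expanding in the hidden variables and inverting a triangular map. We also follow his suggestion of breaking symmetry with side information. Here the attacker sees all tensor orders at once through random evaluations, and the quantity to determine is the number of evaluations.

**Tensors and Ridge Functions.** Rank times $d^{p/2}$ appears as a sufficient sample size in tensor completion (Potechin and Steurer, 2017, for $p=3$; Montanari and Sun, 2018). Oko et al. (2024) prove statistical query lower bounds for sums of ridge functions, using links whose low-order components vanish. The RBF and Laplace kernels have no vanishing components, and the relevant order is instead set by $N$. Our attack builds on tensor networks (Hopkins et al., 2016; Wein, 2023). Its rounding step follows Ma et al. (2016) and Schramm and Steurer (2017).

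## 3 Preliminaries on Kernel Methods

Let $\mu$ be the uniform distribution on $\mathbb S^{d-1}$. The attacked model is
$$f(z)=\frac1N\sum_{i=1}^N\kappa(\langle z,x_i\rangle).$$
The attacker knows $N$ and $\kappa$. It draws $z_1,\dots,z_m\sim\mu$, independently of each other and of the data, and observes $y=(f(z_1),\dots,f(z_m))$. All limits are as $d\to\infty$ with $\kappa$ fixed.

**Definition 1.** A bounded measurable function $\kappa:[-1,1]\to\mathbb R$ is *$p$-admissible* if it is $C^{p+1}$ near zero and $\kappa^{(p)}(0)\neq0$.

The RBF kernel $e^{-2\gamma(1-t)}$ and the Laplace kernel $e^{-\gamma\sqrt{2-2t}}$ have strictly positive Taylor coefficients at zero, so they are admissible for every $p$. The same holds for the ReLU neural tangent kernel with at least two hidden layers. The kernel $(c_0+\gamma t)^\ell$ with $c_0,\gamma>0$ is $p$-admissible for $p\le\ell$.

Since $f$ is symmetric in the data, the attacker must be told which point to estimate.

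**Definition 2.** A *hint of size $B$* is a probability distribution $\nu\le e^B\mu$, known to the attacker and fixed before the queries are drawn. The target is $x_1\sim\nu$, the other points are $x_2,\dots,x_N\sim\mu$, and all are independent. A *degree-$D$ attack* is a polynomial of degree at most $D$ in $y$. Its coefficients may depend arbitrarily on $\nu$ and the queries.

For example, revealing that $x_1$ lies in a given set of measure $N^{-2}$ is a hint of size $2\log N$. With probability at least $1-1/N$, no other training point lies in that set. An attacker who recovers the training set then recovers $x_1$.

## 4 Query-Based Reconstruction Attack

The attack estimates the order-$p$ moments of the data and combines them into moments of much higher order.

Write $X_i=\sqrt d\,x_i$, and $z^S=\prod_{c\in S}z_c$ for a set $S$ of coordinates. Let $\lambda_p$ be the eigenvalue of the kernel on spherical harmonics of degree $p$.

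We use a fixed graph with $k$ vertices, edge set $E$ and maximum degree at most $p$, constructed in Lemma 5. Attach dangling *legs* until each vertex has degree $p$, and number the legs $0,\dots,L$. Give each edge $e$ its own set $J_e$ of $R=\lfloor d/\log d\rfloor$ coordinates. These sets are disjoint and avoid $\{1,\dots,L\}$.

**Algorithm 1: Estimating a high-order moment**

*Input:* queries, answers, and distinct coordinates $c_0,\dots,c_L$ for the legs, outside $\bigcup_eJ_e$.

1. On half of the queries, fit $F=Nf$ by least squares with a polynomial $\tilde F$ of degree less than $p$.
2. Give each vertex $v$ its own block of $m'=\lfloor m/2k\rfloor$ remaining queries. For $|S|=p$, set
$$\hat M_v(S)=\frac{d^{p/2}}{\lambda_pm'}\sum_{j\in\text{block }v}(F-\tilde F)(z_j)\,z_j^S.$$
3. With $S_v$ denoting the coordinates on the edges and legs at $v$, return
$$Q(c_0,\dots,c_L)=R^{-|E|}\sum_{(c_e)\in\prod_eJ_e}\ \prod_v\hat M_v(S_v).$$

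The output has degree $k$ in $y$ and is computable in polynomial time. It estimates $\sum_i\prod_{l=0}^LX_{i,c_l}$.

### 4.1 Use Cases

Both theorems below concern kernel density estimation. The lower bound also holds for $af+f_0$, where $a$ is a constant and $f_0$ is any random function independent of $x_1,\dots,x_N$. Indeed, conditioning on $f_0$ leaves a polynomial of the same degree in $y$. Independent output noise is covered in the same way.

The lower bound also extends to the classifier $\sum_i\ell_i\kappa(\langle z,x_i\rangle)$ with labels $\ell_i=\pm1$, if each label has probability at least a constant $c>0$ given the input. Fix the target's label. With probability $c$, any other record can be generated as a uniform point with that label. Condition on which records arise this way and on all the others, and the previous paragraph applies with about $cN$ points. Up to scale, this classifier is the soft-margin SVM without offset when the penalty $\frac\lambda2\|f\|^2$ on the mean hinge loss has $\lambda>\sup|\kappa|$.

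## 5 Theoretical Guarantees

Fix $p\ge3$, $\varepsilon\in(0,1/2)$ and a $p$-admissible kernel.

**Theorem 1 (Lower bound).** There is $\delta>0$ with the following property. Suppose that
$$d^{(p-1)/2+\varepsilon}\le N\le d^{p/2},\qquad m\le Nd^{p/2-\varepsilon},$$
and let $\nu$ be a hint of size at most $d^\delta$. With probability $1-o(1)$ over the queries, every attack $P$ of degree at most $d^\delta$ and every $\varphi\in L^2(\nu)$ satisfy
$$\mathbb E\,(P(y)-\varphi(x_1))^2\ \ge\ (1-d^{-\varepsilon/2})\operatorname{Var}_\nu\varphi,$$
where the expectation is over the data. This remains true if $P$ also takes as inputs all empirical moments of the data of order less than $p$.

Such a hint has $|\mathbb E_\nu x|=o(1)$ (Appendix A.3). Summing over coordinates, every low-degree estimate $\hat x$ therefore has $\mathbb E|\hat x-x_1|^2\ge1-o(1)$. The estimate $\hat x=0$ has error $1$.

**Theorem 2 (Matching attack).** Suppose that
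$$d^{(p-1)/2}\le N\le d^{p/2-\varepsilon},\qquad m=\lceil Nd^{p/2+\varepsilon}\rceil.$$

(a) For every fixed $\delta\in(0,1)$ there are a hint of size at most $d^\delta$ and a constant-degree, polynomial-time attack $\hat x$ such that $\mathbb E|\hat x-x_1|^2=o(1)$ with probability $1-o(1)$ over the queries.

(b) Let all $N$ points be uniform, with no hint, and fix $\eta>0$. A randomized polynomial-time algorithm outputs a list of $d^{O(1)}$ candidates such that, with probability $1-o(1)$, all but $o(N)$ training points are within distance $\eta$ of a candidate.

The full proofs are in Appendix A. For the lower bound, we tilt $\mu$ exponentially by the observed features and expand the tilted density in its mean parameters. The operator norms of the coefficients control the correlation of any polynomial with $x_1$.

The main step is to bound these norms using the randomness of the queries. We remove the harmonics of degree less than $p$ from each query and normalize each query's tilt separately. A query that occurs once in a monomial then has correlation about $d^{-p/2}$ between two random data points. A query that occurs repeatedly has correlation at most about $d^{-1/2}$. A matrix Rosenthal inequality turns these estimates into the conditions $m\ll Nd^{p/2}$ and $m\ll N^2\sqrt d$. The first implies the second when $N\ge d^{(p-1)/2}$.

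## 6 Analysis

**Number of Query Points Needed.** For $N=d^\beta$ with $\beta>1$ and $2\beta\notin\mathbb Z$, take $p=\lceil2\beta\rceil$. The table compares our threshold with the identifiability bound of Barzilai et al., in its version for the sphere, for the RBF and Laplace kernels.

| Training set size | Queries that determine the data | Low-degree threshold |
|---|---|---|
| $d\ll N\ll d^{3/2}$ | $O(Nd)$ | $Nd^{3/2}$ |
| $d^{3/2}\ll N\ll d^{2}$ | $O(Nd)$ | $Nd^{2}$ |
| $d^{2}\ll N\ll d^{5/2}$ | $O(Nd)$ | $Nd^{5/2}$ |

**Comparison Between Kernels.** All $p$-admissible kernels have the same exponent. In the first row, for example, the cubic kernel has the same threshold as the Laplace kernel. Changing a fixed bandwidth does not change the exponent either.

## 7 Discussion and Limitations

Theorem 1 is unconditional, but it concerns a restricted class of attacks. It is evidence of computational hardness, and it does not rule out all polynomial-time algorithms. In particular, we do not analyze long runs of Adam on the reconstruction loss. Lattice methods also beat low-degree polynomials in some noiseless problems (Zadik et al., 2022).

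We do not treat designed or adaptive queries. Nor do we treat kernel regression and general SVMs, whose coefficients depend on the whole dataset. The experiments of Barzilai et al. use images with $N<d$, outside our range. Finally, our attack has a large polynomial running time and is not meant as a practical tool.

## Appendix A: Proofs

Constants $C,c>0$ depend only on the fixed parameters and may change between occurrences. Tensors carry the Euclidean norm $|\cdot|$, and linear maps carry the operator norm $\|\cdot\|$.

### A.1 Spherical Harmonics and Cited Results

Let $\Pi_\ell$ be the projection in $L^2(\mu)$ onto harmonics of degree $\ell$. Its rank $d_\ell$ is nondecreasing in $\ell$, and $d_\ell\asymp d^\ell$ for fixed $\ell$. Its kernel is $d_\ell G_\ell(t)$, where $t=\langle x,x'\rangle$ and $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. Thus $\kappa=\sum_\ell\lambda_\ell d_\ell G_\ell$. Let $\kappa_{\ge p}$ be $\kappa$ minus the terms with $\ell<p$, and put $\zeta=1+\sqrt d\,|t|$.

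Besides the matrix Chernoff and Gaussian series bounds (Tropp, 2012), we use three published results.

**(F1)** A polynomial $v$ of degree at most $\ell$ on the sphere satisfies $\|v\|_q\le q^{\ell/2}\|v\|_2$ for $q\ge2$ (Beckner, 1992). In particular, $\|\zeta\|_q\le1+\sqrt q$.

**(F2)** If $m\le d^{p-\varepsilon}$, the matrix $(G_p(\langle z_j,z_{j'}\rangle))_{j,j'}$ is within $o(1)$ of the identity in expected operator norm (Ghorbani et al., 2021, Proposition 3).

**(F3)** For even $q$, write $[Y]_q=(\mathbb E\operatorname{tr}|Y|^q)^{1/q}$. Independent positive semidefinite random matrices satisfy
$$\Big[\sum_{j=1}^mY_j\Big]_q\le2\Big[\sum_{j=1}^m\mathbb EY_j\Big]_q+4q\,m^{1/q}\max_j[Y_j]_q.$$
This follows from Mackey et al. (2014, Corollary 7.4). The bound is dimension-free, so it extends to Schatten-class operators by finite-rank approximation.

**Lemma 3.** The following bounds hold.

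1. For each fixed $a\ge0$ and all $\ell\ge a$, $|G_\ell(t)|\le Cd^{-a/2}\zeta^a$.
2. $|\lambda_p|\asymp d^{-p}$.
3. $\|\kappa_{\ge p}\|_q\le C(q/d)^{p/2}$ for all $q\ge2$.

*Proof.* Laplace's formula reads $G_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,U)^\ell$, where $U$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most $\min(1,|t|+|U|)$, which gives the first bound.

The formula also shows that the leading coefficient of $G_p$ tends to $1$. Hence $\mathbb E\,t^pG_p=(1+o(1))/d_p$. In $\lambda_p=\mathbb E\,\kappa G_p$, expand $\kappa$ to order $p$. Lower powers contribute zero. The remainder is $O(|t|^{p+1})$ on $[-1,1]$, and contributes $O(d^{-p-1/2})$ by Cauchy–Schwarz. This gives the second bound.

Finally, let $v$ be $\kappa$ minus its Taylor polynomial of degree $p-1$. Then $|v|\le C|t|^p$ and $\kappa_{\ge p}=v-\Pi_{<p}v$. Apply (F1) to $t^p$ and to $\Pi_{<p}v$. ∎

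### A.2 An Operator Norm Bound for Random Queries

Assume the hypotheses of Theorem 1. Put $D=\lfloor d^\delta\rfloor$ and $B=d^\delta$, with $\delta<1/2$ to be chosen. Set $\Delta=Nd^{-\varepsilon}$, so that
$$d^{(p-1)/2}\le\Delta\le d^{p/2},\qquad m\le\Delta d^{p/2}\le\Delta^2\sqrt d,\qquad m\le d^{p-\varepsilon}.\tag{1}$$

**Features.** Take an orthonormal basis of the harmonics of each degree $0\le\ell<p$, and multiply those of degree $\ell$ by $d_\ell^{-1/4}$. Call the resulting vector $h(x)$. By Lemma 3,
$$W(x,x'):=\langle h(x),h(x')\rangle=\sum_{\ell<p}\sqrt{d_\ell}\,G_\ell(t),\qquad |W|\le C\zeta^p.\tag{2}$$
Let $\psi_z(x)=d^{p/2}\kappa_{\ge p}(\langle z,x\rangle)$ and
$$\Phi=(h,\ \Delta^{-1/2}\psi_{z_1},\dots,\Delta^{-1/2}\psi_{z_m}).$$
The span $V$ of these functions contains every $\kappa(\langle z_j,\cdot\rangle)$ and every polynomial of degree less than $p$.

The $\psi_{z_j}$ are orthogonal to $h$. Their Gram matrix is $d^p\sum_{\ell\ge p}\lambda_\ell^2d_\ell\,(G_\ell(\langle z_j,z_{j'}\rangle))_{j,j'}$, a sum of positive semidefinite matrices. By Lemma 3 and (F2), the term $\ell=p$ is at least $cI$ with probability $1-o(1)$. On this event, let $\Gamma v$ be the coordinate vector, in the basis $\Phi$, of the orthogonal projection of $v$ onto $V$.

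**A weighted norm.** Put $\omega_\ell=\sqrt{d_\ell}$ for $\ell<p$ and $\omega_\ell=\Delta$ for $\ell\ge p$. Define
$$\Omega=\sum_\ell\omega_\ell\Pi_\ell,\qquad\|v\|_*^2=\langle v,\Omega v\rangle_{L^2(\mu)}+\|v\|_{L^2(\nu)}^2.$$
By (1) and the Gram bound,
$$\omega_\ell\le C\min(\sqrt{d_\ell},\Delta),\qquad|\Gamma v|^2\le C\langle v,\Omega v\rangle.\tag{3}$$

**The tilt.** Let $\mathcal M(s)=\mathbb E_{x\sim\mu} e^{s\psi_z(x)}$, which does not depend on $z$. Split a vector of formal variables as $\theta=(\theta',\theta'')$, according to the two parts of $\Phi$. Define
$$\rho_\theta=\frac{\exp\langle\theta,\Phi\rangle}{\prod_{j=1}^m\mathcal M(\Delta^{-1/2}\theta''_j)}=1+\sum_{r\ge1}A_r\theta^{\otimes r}.$$
Each $A_r$ is a symmetric linear map from order-$r$ tensors to functions. Since $\mathbb E\psi_z=0$, we have $A_1\theta=\langle\theta,\Phi\rangle$.

Put $q=2\lceil\log d\rceil$ and $q'=q+2B$.

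**Proposition 4.** There is $H\le(Dq')^C$, with $C$ independent of $\delta$, such that with probability $1-o(1)$ we have $\|A_rT\|_*\le H^r|T|$ for all $1\le r\le D$ and all $T$.

*Proof.* **Step 1: A single query.** Write
$$e^{s\psi_z(x)}/\mathcal M(s)=1+\sum_{n\ge1}a_n(z,x)s^n.$$
Each $a_n$ is a mean-zero function of $\langle z,x\rangle$, and $a_1=\psi$.

Let $q''\ge2$ and $b=\|\psi\|_{Dq''}$. Up to order $D$, the $L^{q''}$ norms of the coefficients are bounded by the coefficients of $e^{bs}/(2-e^{bs})$. This function is less than $5$ at $s=1/(2b)$. Lemma 3 therefore gives
$$\|a_n\|_{q''}\le\big(C(Dq'')^{p/2}\big)^n\qquad(n\le D).\tag{4}$$

Next, define
$$K_n(x,x')=\mathbb E_z\,a_n(z,x)a_n(z,x')=\sum_\ell\|\Pi_\ell a_n\|_2^2\,G_\ell(t).$$
Only $\ell\ge p$ occurs when $n=1$, and only $\ell\ge1$ occurs when $n\ge2$. Apply the first bound of Lemma 3, using $m\le\Delta d^{p/2}$ in the first case and $m\le\Delta^2\sqrt d$ in the second. In both cases,
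$$m\Delta^{-n}|K_n|\le C\|a_n\|_2^2\,\zeta^p.\tag{5}$$

**Step 2: Reduction to sums over distinct queries.** Identify a sum or mixture of kernels $v(x)v(x')$ with the corresponding sum or mixture of operators $vv^*$ on the Hilbert space with norm $\|\cdot\|_*$.

Let $\rho_\alpha$ be the coefficient of the monomial $\theta^\alpha$. For symmetric $T$, we have $A_rT=\sum_{|\alpha|=r}T_\alpha\rho_\alpha$, where $T_\alpha$ is any entry of type $\alpha$. Since $\sum_\alpha T_\alpha^2\le|T|^2$,
$$\|A_r\|^2\le\Big\|\sum_{|\alpha|=r}\rho_\alpha\rho_\alpha^*\Big\|.\tag{6}$$
Explicitly, with $a_0=1$,
$$\rho_\alpha=\frac{h^{\alpha'}}{\alpha'!}\prod_j\Delta^{-\alpha''_j/2}a_{\alpha''_j}(z_j,\cdot).$$
By the multinomial theorem, the operator in (6) is dominated by the sum of the kernels
$$U=W^b\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_{l=1}^s\Delta^{-n_l}a_{n_l}(z_{j_l},x)\,a_{n_l}(z_{j_l},x').$$
The sum runs over the $2^r$ choices of $b,s\ge0$ and $n_1,\dots,n_s\ge1$ with $b+\sum_ln_l=r$. Fix one choice.

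**Step 3: Decoupling.** Color the query indices independently and uniformly with $s$ colors. Then $U$ equals $s^s$ times the average, over colorings, of the sum in which $j_l$ is restricted to color $l$.

Fix a coloring. Conditionally on the other queries, the sum over one color is a sum of at most $m$ i.i.d. positive semidefinite operators. Apply (F3) to each color in turn, using $m^{1/q}\le C$. Each application replaces the sum either by at most $m$ times its mean term or by a single term. Thus
$$[U]_q\le(CDq)^s\sum_{I\subseteq\{1,\dots,s\}}[U_I]_q,\tag{7}$$
where, for independent $z_l\sim\mu$,
$$U_I=W^b\prod_{l\notin I}m\Delta^{-n_l}K_{n_l}\ \prod_{l\in I}\Delta^{-n_l}a_{n_l}(z_l,x)\,a_{n_l}(z_l,x').$$
For $s=0$, (7) is immediate. By (2) and (5),
$$|U_I|\le\Delta^{-|I|}(C\zeta^p)^r\prod_{l\notin I}\|a_{n_l}\|_2^2\prod_{l\in I}|a_{n_l}(z_l,x)\,a_{n_l}(z_l,x')|.$$
There are at most $3D$ random factors. Hölder's inequality with exponent $3Dq'$, together with (4) and (F1), gives
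$$\|U_I\|_{L^{q'}}\le\Delta^{-|I|}(Dq')^{Cr},\tag{8}$$
where $x$, $x'$ and the $z_l$ are independent and uniform.

**Step 4: From kernels to operators.** The square of $\|\cdot\|_*$ is a sum of two quadratic forms. Hence the Schatten $q$-norm of $U_I$ is at most the sum of two Schatten $q$-norms: that of the integral operator $U_I$ on $L^2(\nu)$, and that of $\Omega^{1/2}U_I\Omega^{1/2}$ on $L^2(\mu)$. To see this, factor $U_I=AA^*$ and split $A^*A$ according to the two forms.

The first norm is at most
$$\|U_I\|_{L^2(\nu\otimes\nu)}\le e^{2B/q'}\|U_I\|_{L^{q'}(\mu\otimes\mu)}\le e\,\|U_I\|_{L^{q'}(\mu\otimes\mu)}.$$

By (3), the second operator has Hilbert–Schmidt norm at most $C\Delta\|U_I\|_{L^2(\mu\otimes\mu)}$. When $I\ne\emptyset$, the factor $\Delta^{-|I|}$ in (8) absorbs this $\Delta$.

When $I=\emptyset$, the kernel is rotation invariant. Its eigenvalues $\chi_\ell$ satisfy $\sum_\ell d_\ell\chi_\ell^2=\|U_\emptyset\|_2^2$. By (3), the weighted operator has norm $\sup_\ell\omega_\ell\chi_\ell\le C\|U_\emptyset\|_2$. Interpolating with the Hilbert–Schmidt bound, its Schatten $q$-norm is at most $C\Delta^{2/q}\|U_\emptyset\|_2\le C\|U_\emptyset\|_2$.

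Since $q\le q'$, (8) now gives $[U_I]_q\le(Dq')^{Cr}$ in every case. By (6) and (7),
$$(\mathbb E\|A_r\|^{2q})^{1/q}\le(Dq')^{Cr}.$$
By Markov's inequality, $\|A_r\|^2$ exceeds $e$ times this bound with probability at most $d^{-2}$. A union bound over $r\le D$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Fix queries for which the Gram bound and Proposition 4 hold. By (3), we may enlarge $H\ge1$ by a constant factor so that also $\|\Gamma A_r\|\le H^r$. All series below are formal and truncated after order $D$.

**Step 1: Mean parameters.** The series
$$w=\Gamma(\rho_\theta-1)=\theta+\sum_{r\ge2}\Gamma A_r\theta^{\otimes r}$$
has an inverse $\theta(w)=\sum_{j\ge1}\Theta_jw^{\otimes j}$, given by $\Theta_1=I$ and
$$\Theta_j=-\sum_{r\ge2}\ \sum_{j_1+\dots+j_r=j}\Gamma A_r(\Theta_{j_1}\otimes\dots\otimes\Theta_{j_r}).$$
Let $t_0=1/(8H^2)$ and $s_j=\sum_{i\le j}\|\Theta_i\|t_0^i$. Operator norms multiply under tensor products, so
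$$s_j\le t_0+\sum_{r\ge2}(Hs_{j-1})^r.$$
Induction gives $s_j\le2t_0$. Since $\sum_{r\ge1}(2Ht_0)^r\le1$, the order-$j$ coefficient of $\rho_{\theta(w)}$ has norm at most $t_0^{-j}$ as a map into $L^2(\nu)$.

Let $\mathbf e$ be an $L^2(\mu)$-orthonormal basis of the mean-zero part of $V$. Substitute $w=\Gamma\langle u,\mathbf e\rangle$, a linear map of $u$ with norm at most $C\sqrt\Delta$ by (3). We obtain a series
$$\rho=1+\sum_{j\ge1}g_ju^{\otimes j},\qquad\|g_j\|_{\to L^2(\nu)}\le(CH^2\sqrt\Delta)^j.\tag{9}$$
By construction, the projection of $\rho$ onto $V$ is $1+\langle u,\mathbf e\rangle$. Therefore
$$\mathbb E_\mu\rho=1,\qquad\mathbb E_\mu[\rho\,\mathbf e]=u.\tag{10}$$

**Step 2: Representing an attack.** The answers and the moments of order less than $p$ are affine functions of $\mathbf S=\sum_i\mathbf e(x_i)$. So let $P$ be any polynomial of degree at most $D$ in $\mathbf S$.

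The product $\prod_i\rho(x_i)$ has the form $c(u)\exp\langle u+O(|u|^2),\mathbf S\rangle$, where the series in $u$ do not depend on the data and $c(0)=1$. Its coefficient of $u^\alpha$ is $\mathbf S^\alpha/\alpha!$ plus terms of lower degree in $\mathbf S$. These coefficients span all polynomials of degree at most $D$. Hence
$$P=\mathcal T\Big[\prod_i\rho(x_i)\Big]$$
for some linear functional $\mathcal T$ on truncated series. Put $T_n=\mathcal T[u^{\otimes n}]$, which is zero for $n>D$. By independence and (10),
$$\mathbb E\big[P\,\mathbf e(x_2)\otimes\dots\otimes\mathbf e(x_{n+1})\mid x_1\big]=T_n+\sum_{j\ge1}\big((g_j\otimes I)T_{n+j}\big)(x_1).\tag{11}$$

**Step 3: Bounding the correlation.** Define
$$\mathcal N^2=\sum_{n=0}^D\binom{N-1}{n}|T_n|^2,\qquad\xi=\sum_{j=1}^D\|g_j\|\Big(\frac{2D}N\Big)^{j/2}.$$
Choose $\delta$ small enough. Then (9), $\Delta/N=d^{-\varepsilon}$ and $H\le(Dq')^C$ give $\xi\le d^{-\varepsilon/3}$ for large $d$. Also, for $n+j\le D\le N/2$,
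$$\binom{N-1}n\le\Big(\frac{2D}N\Big)^j\binom{N-1}{n+j}.\tag{12}$$

Products of coordinates of $\mathbf e$ at distinct points among $x_2,\dots,x_N$ form an orthonormal system, and $P$ is symmetric in these points. By Bessel's inequality, $\mathbb E[P^2\mid x_1]$ is at least the sum over $n\le D$ of $\binom{N-1}n$ times the squared norm of (11). Average over $x_1$, and apply the triangle inequality and (12). This gives
$$(\mathbb EP^2)^{1/2}\ge(1-\xi)\mathcal N.$$
The case $n=0$ of (11) and (12) gives
$$\|\mathbb E[P\mid x_1]-T_0\|_{L^2(\nu)}\le\xi\mathcal N.$$
Apply both bounds to $P-\mathbb EP$ to obtain
$$\operatorname{Var}\mathbb E[P\mid x_1]\le\frac{\xi^2}{(1-\xi)^2}\operatorname{Var}P\le d^{-\varepsilon/2}\operatorname{Var}P.$$
Thus the squared correlation of $P$ with any $\varphi(x_1)$ is at most $d^{-\varepsilon/2}$, which proves the theorem. ∎

For the remark after the theorem, (F1) gives $|\mathbb E_\nu\langle v,x\rangle|\le e^{B/q'}\sqrt{q'/d}=o(1)$ for every unit vector $v$.

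### A.4 Accuracy of Algorithm 1

Assume the hypotheses of Theorem 2. Put $\varrho=p/2-\varepsilon/4>1$ and $\Lambda=d^{p/2-\varepsilon/2}\ge N$.

**Lemma 5.** There are connected graphs of maximum degree at most $p$, with arbitrarily many vertices and legs, in which every partition of the vertices into $b$ parts cuts at least $\varrho(b-1)$ edges.

*Proof.* Start with a $p$-regular graph of large girth. Among its subgraphs with $k\ge2$ vertices and at least $\varrho(k-1)$ edges, choose one that is minimal under inclusion. Such subgraphs exist, since the whole graph is one.

By minimality, each nonempty proper vertex subset $A$ spans at most $\varrho(|A|-1)$ edges. Summing over the parts of a partition gives the cut bound, and hence connectivity. Since $\varrho>1$, the subgraph contains a cycle, so $k$ is at least the girth. Minimality also gives $|E|<\varrho(k-1)+1$. The number of legs is therefore $pk-2|E|>\varepsilon(k-1)/2$. ∎

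Fix such a graph with $k$ and $L$ sufficiently large. We treat two cases together:

- *Without a hint*, $\nu=\mu$ and $\tau=1$.
- *With a hint*, $\tau=d^{\delta/3}$ and $\nu$ is $\mu$ conditioned on $X_{1,l}\in[\tau,\tau+1]$ for $1\le l\le L$. Here we require $c_0>L$.

The first $L$ scaled coordinates of a uniform point have density $\Theta(1)\cdot(1-|v|^2/d)^{(d-L-2)/2}$. The hint therefore has size $O(\tau^2)\le d^\delta$. Given the hinted coordinates, the others are uniform on a sphere of radius $(1-o(1))\sqrt d$.

**Lemma 6.** There is an event $\mathcal G$, depending only on the queries and having probability $1-o(1)$, such that uniformly in the leg coordinates,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(Q-\sum_i\prod_{l=0}^LX_{i,c_l}\Big)^2\Big]=o(N+\tau^{2L}).$$

*Proof.* **Step 1: The residual.** Polynomials of degree less than $p$ on the sphere form a space of dimension $O(d^{p-1})$. The squares of an orthonormal basis sum to this dimension at every point. Let $\mathcal G$ be the event that their empirical Gram matrix on the first half of the queries is at least $I/2$. Since $m\ge d^{p-1/2}$, the matrix Chernoff bound gives $\Pr(\mathcal G)=1-o(1)$.

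Write $F_{\ge p}=F-\Pi_{<p}F$. The polynomial $\tilde F-\Pi_{<p}F$ is the empirical projection of $F_{\ge p}$. On $\mathcal G$, (F1) therefore gives
$$\|F-\tilde F\|_4\le\|F_{\ge p}\|_4+C\|F_{\ge p}\|_{\rm emp},$$
where the last norm is the empirical $L^2$ norm.

Given $z$, the terms $i\ge2$ of $F_{\ge p}(z)$ are independent and centered. For uniform $z$, the term $i=1$ has the same marginal law as the others. Lemma 3 and the Marcinkiewicz–Zygmund inequality give $\mathbb E|F_{\ge p}(z)|^q\le C_q(Nd^{-p})^{q/2}$ for each fixed $q\ge4$. By Jensen's inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|F-\tilde F\|_4^q\big]\le C_q(Nd^{-p})^{q/2}.\tag{13}$$

**Step 2: Reduction to white noise.** Condition on the data and the first half of the queries. The arrays $\hat M_v$ are then independent. The monomials $z^S$ are orthogonal harmonics of degree $p$, with squared norm at most $d^{-p}$. Hence
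$$\mathbb E\hat M_v(S)=\sum_iX_i^S.$$
By Cauchy–Schwarz, (F1) and Lemma 3, the covariance matrix of $\hat M_v$ is at most $\sigma^2I$, where
$$\sigma^2=Cd^{2p}\|F-\tilde F\|_4^2/m.$$
By (13), the event $\mathcal G\cap\{\sigma^2>\Lambda\}$ has probability $O(d^{-q\varepsilon/4})$ for every fixed $q$. On $\mathcal G$, all quantities in the algorithm are bounded by a fixed power of $d$. This event therefore contributes $o(1)$.

Suppose now that $\sigma^2\le\Lambda$. The output is multilinear in the independent arrays. Its mean depends only on their means, and its variance is a sum of quadratic forms in tensor products of their covariances. Increasing those covariances can only increase the mean squared error. We may thus replace $\hat M_v(S)$ by
$$\sum_iX_i^S+\sqrt\Lambda\,\xi_v^S,$$
where the $\xi_v\in\{\pm1\}^d$ are independent and uniform. We then drop the indicators and average over the data.

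**Step 3: Constant colorings.** Expand $Q$ by coloring each vertex $v$ with one of $X_1,\dots,X_N$ or with its own noise vector $\xi_v$. The constant colorings contribute
$$Q_0=\sum_i\ \prod_{e\in E}\frac{|X_{i,J_e}|^2}{R}\ \prod_{l=0}^LX_{i,c_l}.$$
Each factor $|X_{i,J_e}|^2/R$ tends to $1$ in every fixed $L^q$. By sign symmetry in coordinate $c_0$, the errors for different $i$ are uncorrelated. So $Q_0$ estimates the desired moment with mean squared error $o(N+\tau^{2L})$.

**Step 4: Other colorings.** Expand $\mathbb E(Q-Q_0)^2$ over pairs $(\chi,\chi')$ of nonconstant colorings and over edge coordinates $(c_e,c'_e)$. Coordinates in $J_e$ occur only on the edge $e=uv$. By sign symmetry, a term vanishes unless each edge satisfies one of two conditions:

- $\chi(u)=\chi(v)$ and $\chi'(u)=\chi'(v)$. There are $R^2$ choices of coordinates.
- $\chi(u)\ne\chi(v)$, $\{\chi(u),\chi(v)\}=\{\chi'(u),\chi'(v)\}$ and $c_e=c'_e$. There are $R$ choices.

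Thus both colorings cut the same edge set $E'$. If they agree at one vertex, they agree at its neighbors, and hence everywhere. Otherwise they use only two colors and differ by swapping them. In that case both colors are data points, since a noise color is available at only one vertex.

Fix $E'$, and let $b\ge2$ be the number of components left after deleting it. The coordinate choices and the normalization contribute $R^{-|E'|}\le R^{-\varrho(b-1)}$, by Lemma 5.

A component colored by a non-target point has at most $N\le\Lambda$ choices. A noise component is a single vertex and has weight $\Lambda$. Each remaining monomial has expectation $O(1)$, or $O(\tau^{2L})$ if the target is used. For large $d$, the pairs that use at least one data point, including the swapped pairs, therefore contribute at most
$$C(N+\tau^{2L})(\Lambda/R^\varrho)^{b-1}\le C(N+\tau^{2L})\,d^{-\varepsilon/5}.$$
The all-noise coloring contributes at most $\Lambda d^{-\varepsilon(k-1)/5}$, which is $o(1)$ for large $k$. There are only constantly many sets $E'$, so the lemma follows. ∎

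### A.5 Proof of Theorem 2

**Part (a).** Use the hint above, with $L$ large enough that $\tau^{2L}\ge d^p$. For $c>L$ outside $\bigcup_eJ_e$, put
$$\hat x_c=\frac{Q(c,1,\dots,L)}{\tau^L\sqrt d}.$$
Set the other $o(d)$ coordinates to zero. They carry $o(1)$ of the expected squared norm of $x_1$.

In the moment estimated by $Q$, the target contributes $\tau^L(1+O(1/\tau))X_{1,c}$. The other points contribute a centered variable of variance $O(N)=o(\tau^{2L})$. Lemma 6 gives $\mathbb E[\mathbf 1_{\mathcal G}|\hat x-x_1|^2]=o(1)$. Markov's inequality over the queries proves (a).

**Part (b).** Give each leg $l\ge1$ its own set $J_l$ of $R$ unused coordinates. Give leg $0$ the set $J_0$ of all remaining $(1-o(1))d$ coordinates. Split the legs into three groups of at least $2p$ each, with leg $0$ in the first.

Let $\mathbf a_i,\mathbf b_i,\mathbf c_i$ be the tensor products of the vectors $X_{i,J_l}/\sqrt{|J_l|}$ over the three groups. Arrange the values of $Q$, with the same normalization, into a three-way tensor $\hat T$. By Lemma 6, with probability $1-o(1)$,
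$$|\hat T-T|^2=o(N),\qquad T=\sum_i\mathbf a_i\otimes\mathbf b_i\otimes\mathbf c_i.\tag{14}$$

By concentration on the sphere, with probability $1-o(1)$ all these vectors have norm $1+o(1)$, and distinct vectors in one family have inner product at most $d^{-p+o(1)}=o(1/N)$ in absolute value. Each family is then within $o(1)$, in operator norm, of an orthonormal family. Replacing the families by these orthonormal ones preserves (14).

Flatten $\hat T$ along its first mode and cap the singular values at $1$. Then do the same along the second mode. Each operation is a Euclidean projection onto a convex set containing $T$, so (14) persists. The second operation applies a contraction to one mode, so both flattenings now have norm at most $1$. By Bessel's inequality, all but $o(N)$ indices satisfy
$$|\hat T(\cdot,\cdot,\mathbf c_i)-\mathbf a_i\mathbf b_i^\top|=o(1).$$

Fix such an index, and assume without loss of generality that $\eta$ is small. For a standard Gaussian vector $\mathbf g$, write
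$$\hat T(\cdot,\cdot,\mathbf g)=\langle\mathbf g,\mathbf c_i\rangle\,\hat T(\cdot,\cdot,\mathbf c_i)+\hat T(\cdot,\cdot,\mathbf g^\perp),$$
where $\mathbf g^\perp$ is the part of $\mathbf g$ orthogonal to $\mathbf c_i$. The two terms are independent. The second is a matrix Gaussian series with variance parameter at most $1$, so its norm is at most $C\sqrt{\log d}$ with probability at least $1/2$. With probability $d^{-O(1/\eta^2)}$, we also have $\langle\mathbf g,\mathbf c_i\rangle\ge C\sqrt{\log d}/\eta$.

When both events occur, the rescaled matrix is within $\eta+o(1)$ of $\mathbf a_i\mathbf b_i^\top$ in operator norm. Its top left singular vector is then within $O(\eta)$ of $\pm\mathbf a_i$. Reshape that vector into a matrix with rows indexed by $J_0$. The top left singular vector of this matrix, padded with zeros, is within $O(\eta)$ of $\pm x_i$.

The algorithm repeats this computation with $d^{O(1/\eta^2)}$ independent Gaussian vectors and lists both signs of each result. By a union bound, with probability $1-o(1)$ every such index is found. Rescaling $\eta$ by a constant proves (b). ∎
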